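# Reliability of the sixth-order MCTC family and related weighted multistep methods on positive polynomial systems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Extinction probabilities of branching processes, first passage probabilities of queues and several matrix Riccati equations lead to nonlinear systems $F(x)=x-f(x)=0$, where $f:\mathbb R^n\to\mathbb R^n$ is a polynomial map with nonnegative coefficients; see [1–3] and the references therein. If such a system has a nonnegative solution, it has a least one, $\mu$, and this is the solution that the model requires. We call the system *positive* when $\mu$ exists and all its components are positive. We call an iterative method *reliable* if, started at $x^{(0)}=0$, it is well defined and converges to $\mu$ on every positive system.

Newton's method is reliable. This theorem of Esparza, Kiefer and Luttenberger [2] extends work of Etessami and Yannakakis [1] and the classical monotone theory of [4, Chapter 13]. For methods of higher order, the closest results we know prove monotone convergence of particular schemes on particular classes of equations, such as Newton–Shamanskii iterations for structured Markov chains [5] and a two-step Newton method in transport theory [6].

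Moscoso-Martínez, Cordero, Torregrosa and Chicharro [7] introduced the sixth-order family MCTC($\alpha$) for systems; see also [8]. They select its members from the scalar parameter spaces of [9] and from the real dynamics on $(x_1^2-1,x_2^2-1)=(0,0)$, expecting the behavior on this separable system to carry over to other problems. This suggests two questions. Which members are reliable? Can tests on small systems decide reliability?

In this manuscript, we prove that **MCTC($\alpha$) is reliable if and only if $-3\le\alpha\le1$**. For every other $\alpha$, there is an open set of quadratic positive systems on which it converges to a wrong root. More generally, Ostrowski's scheme followed by a frozen Newton step with a rational weight $1+h_1t+h_2t^2+\cdots$ is reliable exactly when $0\le h_l\le2^l$ for all $l$. Both facts follow from a sufficient condition and a necessary condition for a class of methods with any number of steps.

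For every $n$, this class contains a sixth-order method that solves all positive systems of at most $n$ equations and is not reliable. We also determine the members of MCTC($\alpha$) that converge on the separable system from every point off the axes. They form the interval $-1\le\alpha\le307$, which neither contains $[-3,1]$ nor is contained in it.

## 2 Weighted multistep family

Let $m\ge2$, and let $H_2,\dots,H_m$ be real rational functions, regular at $0$, with

$$H_j(t)=\sum_{l\ge0}h_{j,l}t^l,\qquad h_{j,0}=1\quad(2\le j\le m),\qquad h_{2,1}=2. \tag{1}$$

These assumptions hold throughout. From $y_0=x^{(k)}$, we compute $x^{(k+1)}=y_m$ by

$$\begin{cases}y_1=y_0-[F'(y_0)]^{-1}F(y_0),\\ y_j=y_{j-1}-H_j(u)[F'(y_0)]^{-1}F(y_{j-1}),\quad j=2,\dots,m,\end{cases}\tag{2}$$

where $u=I-[F'(y_0)]^{-1}[y_0,y_1;F]$. We put $H_1=1$.

The secant equation alone does not determine the divided difference, and an unsuitable choice lowers the order of Ostrowski's scheme [10]. We allow either the integral operator or the symmetric componentwise operator of [10]. With $d=y-x$, both have the form

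$$[x,y;F]_{ij}=\frac12\int_0^1\big(\partial_jF_i(x+a_j(\tau))+\partial_jF_i(y-a_j(\tau))\big)\,d\tau, \tag{3}$$

where $a_j(\tau)=\tau d$ in the first case and $a_j(\tau)=(d_1,\dots,d_{j-1},\tau d_j,0,\dots,0)$ in the second. For quadratic $F$, both equal $\frac12(F'(x)+F'(y))$.

Near a simple root $\xi$, we have $[F'(y_0)]^{-1}F'(\xi)=I-2u+\mathcal O(\|y_0-\xi\|^2)$. Hence each step with $h_{j,1}=2$ multiplies the error by $\mathcal O(\|y_0-\xi\|^2)$. If all the weights $H_2,\dots,H_m$ have this property, the order is at least $2m$.

The triparametric family MCTC($\alpha,\beta,\gamma$) of [7] is the scheme (2) with $m=3$ and

$$H_2(t)=\frac1{1-2t},\qquad H_3(t)=\alpha+\beta t+\frac{\gamma}{1-t}.$$

It satisfies (1) when $\alpha+\gamma=1$. The sixth-order family MCTC($\alpha$) has $\beta=1+\alpha$ and $\gamma=1-\alpha$, that is,

$$H_3(t)=1+2t+(1-\alpha)\frac{t^2}{1-t}. \tag{4}$$

Inequalities between vectors or matrices are entrywise, and $\rho$ denotes the spectral radius. We consider three conditions on a weight $H(t)=\sum h_lt^l$ with $h_0=1$.

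- **(M)** $0\le h_{l+1}\le2h_l$ for all $l\ge0$.
- **(B)** $0\le h_l\le2^l$ for all $l\ge0$.
- **(B$_n$)** For every $n\times n$ matrix $U\ge0$ with $\rho(U)<1/2$, the matrix $H(U)$ is defined and $0\le H(U)\le(I-2U)^{-1}$.

Condition (M) implies (B). Comparing power series shows that (B) implies (B$_n$) for every $n$. We write $\nu^{(k)}$ for the iterates of Newton's method started at $0$.

**Theorem 1 (convergence to the least solution).** *Suppose that $H_2,\dots,H_{m-1}$ satisfy (M) and that $H_m$ satisfies (B$_n$). Then, on every positive system of $n$ equations, the sequence obtained from (2) with $x^{(0)}=0$ is well defined, nondecreasing and convergent to $\mu$, and*

$$\nu^{(k)}\le x^{(k)}\le\nu^{(mk)}\le\mu .$$

*If $f$ is quadratic and $H_2(t)=1/(1-2t)$, then also $x^{(k)}\ge\nu^{(2k)}$.*

The degree of $f$ is arbitrary in the first assertion, and $F'(\mu)$ may be singular. The lower bound transfers the error estimates of [2] for Newton's method to these schemes. In the opposite direction, one coefficient outside the range (B) is enough for failure, whatever the other weights are.

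**Theorem 2 (convergence to a wrong root).** *Suppose that, for some $j\ge2$ and $l\ge1$, the number $h_{j,l}/2^l$ is at distance $\varepsilon>0$ from $[0,1]$. Let $\lambda$ be the least nonnegative integer with $2^\lambda\varepsilon\ge2$. Then there is a quadratic positive system $x=f(x)$ of at most $l+(2m+1)(\lambda+2)$ equations with the following properties.*

1. *It has exactly two solutions, $\mu$ and $\xi$. Both are positive and simple.*
2. *The scheme (2) started at $0$ is well defined and reaches $\xi$ in finitely many iterations.*
3. *Every quadratic map with nonnegative coefficients close enough to $f$ defines a positive system on which (2), started at $0$, converges to a solution other than the least one.*

**Corollary 1 (reliable members).** *Suppose that each of $H_2,\dots,H_{m-1}$ has the form $1+2t+at^2/(1-bt)$, with real $a,b$ depending on the step, and let $H_m$ be any weight allowed by (1). Then (2) is reliable if and only if all its weights satisfy (B). In particular:*

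1. *MCTC($\alpha$) is reliable if and only if $-3\le\alpha\le1$.*
2. *MCTC($\alpha,\beta,\gamma$) with $\alpha+\gamma=1$ is reliable if and only if $0\le\beta+\gamma\le2$ and $0\le\gamma\le4$.*
3. *King's family [11], extended to systems by $m=2$ and $H_2(t)=(1+\kappa t)/(1+(\kappa-2)t)$, is reliable if and only if $0\le\kappa\le2$.*

*Proof.* Theorem 2 gives necessity. For a weight of the stated form, $h_l=ab^{l-2}$ when $l\ge2$. Thus (B) holds exactly when $a=0$, or when $0<a\le4$ and $0\le b\le2$. In both cases (M) holds too, so Theorem 1 gives sufficiency.

Ostrowski's weight $1/(1-2t)$ has $(a,b)=(4,2)$, the weight (4) has $(a,b)=(1-\alpha,1)$, and King's has $(a,b)=(4-2\kappa,2-\kappa)$. In item 2, $h_{3,1}=\beta+\gamma$ and $h_{3,l}=\gamma$ for $l\ge2$. ∎

**Theorem 3 (tests of bounded dimension).** *Let $n\ge2$, $m=3$, $H_2(t)=1/(1-2t)$ and*

$$H_3(t)=\sum_{\substack{0\le l\le2n\\ l\ne n}}(2t)^l-2n^{1-n}(2t)^n .$$

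*This method has order at least six. Started at $0$, it converges monotonically to $\mu$ on every positive system of at most $n$ equations. However, it converges to a wrong root on a nonempty open set of quadratic positive systems of some larger dimension.*

The role of the Taylor coefficients here is analogous to that of absolute monotonicity in the theory of positivity-preserving time discretizations of Bolley and Crouzeix [12].

## 3 Real dynamics for reliability

In this section we prove the three theorems and then study the separable test system. For $F(x)=x-f(x)$, put

$$r(x)=f(x)-x,\qquad J=I-f'(y_0),\qquad E=[y_0,y_1;f]-f'(y_0).$$

Then (2) becomes

$$u=J^{-1}E,\qquad y_j=y_{j-1}+H_j(u)J^{-1}r(y_{j-1}),\quad j=1,\dots,m. \tag{5}$$

For quadratic $f$, we have $2E=f'(y_1)-f'(y_0)$.

### 3.1 Monotone orbits

Let $N(x)=x+(I-f'(x))^{-1}r(x)$ be Newton's operator. We use the following result [2, Theorem 4.1], where positive systems are called clean and feasible.

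> On a positive system, the sequence $\nu^{(k)}=N^k(0)$ is well defined, nondecreasing and convergent to $\mu$. Moreover, $\sum_{i\ge0}f'(\nu^{(k)})^i$ converges for every $k$.

Let $\Omega$ be the set of all $x$ with $0\le x\le\nu^{(k)}$ for some $k$. For $x\in\Omega$, it follows that $\rho(f'(x))<1$ and $(I-f'(x))^{-1}\ge I$.

**Lemma 1 (comparison).** *Let $a\le b$ be points of $\Omega$. If $b\le N(b)$ or $b\le N(a)$, then $N(a)\le N(b)$.*

*Proof.* Put $L_a(w)=f(a)+f'(a)(w-a)$. Since $f$ has nonnegative coefficients, $f(b)\ge L_a(b)$ and $f'(b)\ge f'(a)$. Hence $L_a(w)\le L_b(w)$ for every $w\ge b$.

In the first case, take $w=N(b)$, so that $w=L_b(w)$. Then $(I-f'(a))(w-N(a))=w-L_a(w)\ge0$.

In the second case, take $w=N(a)$, so that $w=L_a(w)$. Then $(I-f'(b))(N(b)-w)=L_b(w)-w\ge0$.

In both cases, we conclude by multiplying by a nonnegative inverse. ∎

Taking $b=\nu^{(k)}$, we obtain

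$$0\le a\le\nu^{(k)}\ \Longrightarrow\ N(a)\le\nu^{(k+1)}. \tag{6}$$

*Proof of Theorem 1.* We prove by induction that

$$\nu^{(k)}\le x^{(k)}\le\nu^{(mk)},\qquad x^{(k)}\le N(x^{(k)}). \tag{7}$$

The last inequality replaces the usual invariant $r(x^{(k)})\ge0$, and this is what allows the weaker hypothesis on $H_m$. For $k=0$, (7) is clear. Assume it for $k$, and put $y_0=x^{(k)}$.

*The Newton step.* We have $y_1=N(y_0)\ge y_0$. Lemma 1 and (6) give $\nu^{(k+1)}\le y_1\le\nu^{(mk+1)}$. Also $f(y_1)\ge L_{y_0}(y_1)=y_1$, so $r(y_1)\ge0$.

*The matrix $u$.* If $g$ is an entry of $f'$, the polynomial $a\mapsto g(y_0+a)-g(y_0)$ has nonnegative coefficients and no constant term. It is therefore superadditive on nonnegative vectors. For $0\le a\le y_1-y_0$, this gives

$$2g(y_0)\le g(y_0+a)+g(y_1-a)\le g(y_0)+g(y_1).$$

By (3), $E\ge0$ and $M:=f'(y_0)+2E\le f'(y_1)$. Thus $u\ge0$ and $\rho(M)<1$. From $I-M=J(I-2u)$, we get

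$$(I-M)^{-1}=J^{-1}+2u(I-M)^{-1}.$$

Iterating this identity bounds all partial sums of $\sum_l(2u)^lJ^{-1}$ by $(I-M)^{-1}$. Since $J^{-1}\ge I$, it follows that $\rho(u)<1/2$. Every weight satisfies (B$_n$), so

$$0\le H_j(u)J^{-1}\le(I-M)^{-1},\qquad j=2,\dots,m. \tag{8}$$

*The weighted steps.* Let $j\ge2$, and suppose that $y_1\le y_{j-1}\le\nu^{(mk+j-1)}$ and $r(y_{j-1})\ge0$. Since $M\le f'(y_{j-1})$, relations (5), (8) and (6) yield

$$y_{j-1}\le y_j\le N(y_{j-1})\le\nu^{(mk+j)}. \tag{9}$$

Moreover,

$$\begin{aligned}r(y_j)&\ge r(y_{j-1})-(I-M)(y_j-y_{j-1})\\&=J\big[I-(I-2u)H_j(u)\big]J^{-1}r(y_{j-1})\\&=\sum_{l\ge0}(2h_{j,l}-h_{j,l+1})(EJ^{-1})^{l+1}r(y_{j-1}).\end{aligned}$$

For $j<m$, the last expression is nonnegative by (M). Hence (9) holds for all $j=2,\dots,m$.

In particular, $y_{m-1}\le y_m\le N(y_{m-1})$. The second case of Lemma 1 gives $y_m\le N(y_{m-1})\le N(y_m)$. This proves (7) for $k+1$, together with $x^{(k+1)}\ge x^{(k)}$. Convergence follows from (7).

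Finally, for quadratic $f$ and $H_2(t)=1/(1-2t)$, we have $M=f'(y_1)$ and $y_2=N(y_1)$. If $\nu^{(2k)}\le y_0$, two applications of Lemma 1 give $\nu^{(2k+2)}\le y_2\le y_m$. ∎

### 3.2 Orbits attracted by a wrong root

We first build a system in which $h_{j,l}/2^l$ appears as a component of $x^{(1)}$. Further equations amplify this value until it exceeds $2$. The last equation has the amplified value as its larger root.

A *product system* has ordered variables and first equation $p_1=1$. Each remaining equation has the form $v=ab$, where $a$ and $b$ are earlier variables, possibly equal. Its only solution is $(1,\dots,1)$. A *subsystem* is a set of variables that contains the factors of each of its members.

We number all the points computed by (2) consecutively: $X_0=0$, and $X_{km+j}$ is the point $y_j$ computed from $x^{(k)}$. We write $v(X)$ for the component of $X$ that corresponds to the variable $v$, and $e_v$ for the associated coordinate vector. Product systems have four elementary properties.

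**(P1)** The matrix $J$ is unit lower triangular and $u$ is strictly lower triangular. Thus every step is defined, and $H_j(u)J^{-1}$ is unit lower triangular. By block triangularity, a subsystem evolves as if it were alone. Once all its variables equal $1$, they remain so.

**(P2)** For an equation $v=ab$, the Newton step gives

$$v(y_1)=a(y_0)b(y_1)+a(y_1)b(y_0)-a(y_0)b(y_0).$$

In particular, $v(y_1)=b(y_1)$ if $a(y_0)=a(y_1)=1$.

**(P3)** If $a$ and $b$ vanish at $y_0$ and $y_1$, then $v(y_j)=a(y_{j-1})b(y_{j-1})$ for $j\ge2$. Indeed, $e_v^TJ=e_v^T$ and $e_v^TE=0$, so $e_v^TH_j(u)J^{-1}=e_v^T$.

**(P4)** If $a$ and $b$ vanish at $X_0,\dots,X_{s-1}$, then $v$ vanishes at $X_0,\dots,X_s$. This follows from (P2) and (P3).

Our systems contain a chain $p_{i+1}=p_i^2$ of sufficient length. Newton's method advances along such a chain by one level per step, a simple instance of the derivation tree analysis in [13]. The steps of (2) do the same:

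$$p_i(X_s)=1\quad(i\le s),\qquad p_i(X_s)=0\quad(i>s). \tag{10}$$

This is clear for $s=0$. If it holds up to $s$, the residual of the subsystem $p_1,\dots,p_{s+1}$ at $X_s$ is its last coordinate vector. By (P1), the next step solves this subsystem. By (P4), the later $p_i$ remain zero.

We say that a variable $w$ *starts with value $c$ at time $s$* if $w(X_i)=0$ for $i<s$ and $w(X_s)=c$. We call $w$ a *signal* of value $c$ at time $s$ if, in addition, $s$ is a positive multiple of $m$ and the smallest subsystem containing $w$ is solved at $X_{s+1}$.

**Lemma 2 (delay).** *Suppose that $w$ starts with value $c$ at a time $s$ that is not a multiple of $m$. Append the equation $v=wp_{s+1}$ if $s\equiv1\pmod m$, and $v=wp_s$ otherwise. Then $v$ starts with value $c$ at time $s+1$.*

*Proof.* By (P4), $v$ vanishes up to $X_s$. If $s\not\equiv1\pmod m$, the next step has index $j\ge3$. Both factors then vanish at $y_0$ and $y_1$, and (P3) gives $v(X_{s+1})=c$.

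If $s\equiv1\pmod m$, then $y_0=X_{s-1}$ and $y_1=X_s$. Write $p=p_{s+1}$ and $g=J^{-1}r(y_1)$. We have

$$e_v^TJ=e_v^T,\qquad e_v^Tu=\tfrac c2\,e_p^T,\qquad v(g)=0.$$

On the subsystem $p_1,\dots,p_{s+1}$, the vector $g$ is the last coordinate vector, so $ug$ vanishes there. Hence $v(ug)=c/2$ and $v(u^ig)=0$ for $i\ge2$. It follows that $v(X_{s+1})=h_{2,1}c/2=c$. ∎

**Lemma 3 (extraction of a coefficient).** *For $2\le j\le m$ and $l\ge1$, appending $l+m-j$ equations to the chain produces a signal of value $h_{j,l}/2^l$ at time $m$.*

*Proof.* Write $q_0=p_j$, and append $q_i=p_1q_{i-1}$ for $1\le i\le l$. In the first iteration, $J=I$, $y_1=e_{p_1}$ and $u=\frac12f'(y_1)$. The subspace $\{g:p_1(g)=0\}$ contains the residuals at $y_1,\dots,y_{m-1}$ and is invariant under $u$. On this subspace,

$$q_0(ug)=0,\qquad q_i(ug)=\tfrac12q_{i-1}(g)\quad(1\le i\le l).$$

By (10), the variables $q_0,\dots,q_l$ therefore remain zero up to $y_{j-1}$, and their residuals at $y_{j-1}$ are $1,0,\dots,0$. Consequently, $q_l$ starts with value $h_{j,l}/2^l$ at time $j$.

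Apply Lemma 2 a total of $m-j$ times. Every appended equation has a factor $p_i$ with $i\le m$, and this factor equals $1$ at $X_m$ and $X_{m+1}$. Applying (P2) to these equations in order shows that all the appended variables equal $1$ at $X_{m+1}$. ∎

**Lemma 4 (amplification).** *Let $w$ be a signal of value $c$ at time $s$. By appending at most $m+1$ equations, and using the chain up to $p_{s+m}$, one obtains a signal at time $s+m$ with either of the values $1-(1-c)^2$ and $c^2$.*

*Proof.* For the first value, append $a=w^2$. For the second, append $a_0=wp_{s+1}$ and $a=wa_0$. By (P4), the new variables vanish up to $X_s$. Since $w(X_s)=c$ and $w(X_{s+1})=1$, (P2) gives $a(X_{s+1})=2c-c^2$ in the first case. In the second, it gives $a_0(X_{s+1})=c$ and $a(X_{s+1})=c^2$.

Now apply Lemma 2 a total of $m-1$ times. Every new equation has a factor that is either $w$ or some $p_i$ with $i\le s+m$. This factor equals $1$ at $X_{s+m}$ and $X_{s+m+1}$. As before, (P2) shows that all the new variables equal $1$ at $X_{s+m+1}$. ∎

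*Proof of Theorem 2.* Start with the signal of Lemma 3.

If its value is $1+\varepsilon$, apply $c\mapsto c^2$ a total of $\lambda$ times. The result is at least $1+2^\lambda\varepsilon\ge3$.

If its value is $-\varepsilon$, apply $c\mapsto1-(1-c)^2$ a total of $\lambda$ times. The result is at most $-2$, and one application of $c\mapsto c^2$ makes it at least $4$.

In either case, at most $\lambda+1$ uses of Lemma 4 give a signal $w$ of value $c>2$ at a time $s\le m(\lambda+2)$. Keep the smallest subsystem containing $w$, and append the equation

$$\omega=w+\theta\omega^2,\qquad\theta=\frac{c-1}{c^2}. \tag{11}$$

The number of equations is at most

$$m(\lambda+2)+(l+m-2)+(m+1)(\lambda+1)+1\le l+(2m+1)(\lambda+2).$$

The solutions are $\mu=(1,\dots,1,c/(c-1))$ and $\xi=(1,\dots,1,c)$. The Jacobian $F'$ is lower triangular. Its diagonal entries are $1$ except for the last, which is $(c-2)/c$ at $\mu$ and $(2-c)/c$ at $\xi$. This proves item 1.

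We next show that $\omega=w$ at $X_0,\dots,X_s$. Suppose that this holds up to $X_i$ with $i<s$, so that $\omega$ and $w$ vanish up to $X_i$. In the step from $X_i$ to $X_{i+1}$, we have $e_\omega^TJ=(e_\omega-e_w)^T$. If the step is a weighted one, then also $e_\omega^TE=0$, so $u$ is still strictly lower triangular. Thus the step is defined, and

$$(e_\omega-e_w)^TH(u)J^{-1}=e_\omega^T,$$

where $H$ is its weight. The increment of $\omega-w$ is therefore the residual of (11) at $X_i$, which is zero.

Hence $\omega(X_s)=c$. The following Newton step gives $w=1$. Since $c$ is a simple root of $\omega=1+\theta\omega^2$, this step leaves $\omega$ unchanged, and $X_{s+1}=\xi$. The matrix $u$ of this iteration is again strictly lower triangular, so all later steps are defined and stay at $\xi$. This proves item 2.

For item 3, let $g$ be a quadratic map with nonnegative coefficients close to $f$. By the implicit function theorem, $g$ has positive fixed points $\mu_g$ and $\xi_g$ near $\mu$ and $\xi$. The point $\xi_g$ is not the least one, because its last component exceeds that of $\mu_g$. Each equation still contains, with a positive coefficient, a constant or a monomial in earlier variables. Hence every nonnegative fixed point is positive, and $g$ defines a positive system.

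Let $\Phi(x,g)$ denote one iteration of (2). It is smooth near $(\xi,f)$ and near each of the finitely many points $(x^{(k)},f)$. We have $\Phi(\xi_g,g)=\xi_g$, and $\partial_x\Phi(\xi,f)=0$ because the order is at least two. So there is a fixed $\delta>0$ such that, for all $g$ near $f$, the map $\Phi(\cdot,g)$ contracts the ball of radius $\delta$ about $\xi_g$. By continuity, the orbit of $0$ enters this ball. ∎

Dividing each variable by its value at $\xi$ commutes with (2) and turns $f$ into the generating function of a multitype branching process. The method then reports certain extinction for all types, although the last type dies out with probability $1/(c-1)$. Further uses of Lemma 4 make this probability arbitrarily small.

### 3.3 Tests of bounded dimension

The form of the weight in Theorem 3, and the cycle argument below, come from Loewy's proof [14] that a polynomial can preserve nonnegative matrices of order $n$ without preserving those of order $n+1$.

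*Proof of Theorem 3.* Let $T\ge0$ have order at most $n$. An entry $(T^n)_{ij}$ is the sum of the weights of at most $n^{n-1}$ walks of length $n$ from $i$ to $j$. Each such walk repeats a vertex, so it contains a closed subwalk of some length $\sigma\in\{1,\dots,n\}$.

Write the weight of the walk as $ab$, where $b$ is the weight of the closed subwalk and $a$ is that of the remaining edges. Deleting the closed subwalk and traversing it twice give, respectively, $a\le(T^{n-\sigma})_{ij}$ and $ab^2\le(T^{n+\sigma})_{ij}$. Since $2ab\le a+ab^2$, summing over the walks yields

$$2T^n\le n^{n-1}\sum_{\substack{0\le l\le2n\\ l\ne n}}T^l .$$

With $T=2U$, this proves $H_3(U)\ge0$. When $\rho(U)<1/2$, the bound $H_3(U)\le(I-2U)^{-1}$ is immediate. Theorem 1 therefore applies in every dimension up to $n$. Theorem 2 applies because $h_{3,n}<0$. Finally, $h_{3,1}=2$, so the order is at least six. ∎

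### 3.4 Rational operator on the separable system

On $(x_1^2-1,x_2^2-1)=(0,0)$, all the matrices in (2) are diagonal. The operator of MCTC($\alpha$) is therefore $(R(x_1),R(x_2))$, where

$$R(x)=z-H_3(u)\frac{z^2-1}{2x},\qquad z=\frac{x^4+6x^2+1}{4x(x^2+1)},\qquad u=\frac{x^2-1}{4x^2}. \tag{12}$$

**Proposition 1 (separable system).** *MCTC($\alpha$) converges to a root of this system from every real point with $x_1x_2\ne0$ if and only if $-1\le\alpha\le307$. In that case, the basins of attraction are the four open quadrants.*

*Proof.* The function $R$ is odd, so let $x>0$. Then $u<1/4$, $z\ge1$ and

$$R(x)-1=\frac{z^2-1}{2x}\left(\frac{2x}{z+1}-H_3(u)\right).$$

From (4) and (12),

$$H_3(u)=\frac{5x^2-1}{3x^2+1}-\frac{(1+\alpha)u^2}{1-u},\qquad\frac{2x}{z+1}=\frac{8x^2(x^2+1)}{(x+1)^4}.$$

Subtracting, we obtain

$$\frac{2x}{z+1}-H_3(u)=\frac{(x-1)^2(19x^4+18x^3+20x^2+6x+1)}{(x+1)^4(3x^2+1)}+\frac{(1+\alpha)u^2}{1-u}.$$

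If $\alpha\ge-1$, then $R(x)\ge1$ for all $x>0$. If $\alpha<-1$, then $R(x)\to-\infty$ as $x\to0^+$. Since $R(1)=1$, some $x\in(0,1)$ is then mapped to $0$, where the method breaks down.

For $x>1$, the variable $u$ ranges over $(0,1/4)$. With $d=2xu$, the first two steps have lengths $d$ and $du/(1-2u)$, and $z^2-1$ is the square of the second length. Hence

$$x-R(x)=\frac{d\,\psi(u)}{(1-2u)^2},\qquad\psi(u)=(1-u)(1-2u)+u^3(1+2u)+\frac{(1-\alpha)u^5}{1-u}.$$

Here $\psi(0)=1$ and $\psi(1/4)=(307-\alpha)/768$. If $\alpha>307$, there is therefore a strange fixed point $x>1$.

If $\alpha=307$, then $\psi$ is strictly decreasing on $[0,1/4]$, because $-3+4u+3u^2+8u^3<0$ there. So $\psi>0$ on $(0,1/4)$, and the same holds for every smaller $\alpha$. For $-1\le\alpha\le307$, we conclude that $1\le R(x)<x$ when $x>1$. Every positive orbit thus converges to $1$. ∎

Proposition 1 includes $\alpha=200$, for which [7] reports no convergence from $(2,2)$. The operator printed in [7, Proposition 1] differs from (12). Its first component is

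$$R(x_1)-\frac{\alpha(x_2^2-1)^4}{32x_2^3(x_2^2+1)^2},$$

and its second is symmetric. This is exactly the operator obtained when the term $\alpha I$ of the third step is replaced by the matrix with all entries equal to $\alpha$, which may explain the discrepancy. Our results concern the method as defined in [7], with $\alpha I$.

## 4 Numerical results

We illustrate the theory on a system whose iterates can be computed exactly:

$$\begin{gathered}x_1=1,\quad x_2=x_1^2,\quad x_3=x_2^2,\quad x_4=x_1x_3,\quad x_5=x_1x_4,\\ x_6=x_5^2,\quad x_7=x_6^2,\quad x_8=x_7^2+\tfrac29x_8^2 .\end{gathered}\tag{13}$$

Its solutions are $\mu=(1,\dots,1,3/2)$ and $\xi=(1,\dots,1,3)$. Put $c=(1-\alpha)/4$. Since the system is quadratic, the first two steps of each iteration of MCTC($\alpha$) are Newton steps. Starting at $0$, we obtain

$$\begin{aligned}x^{(1)}=X_3&=(1,1,1,1,c,0,0,0),\\ X_4&=(1,1,1,1,1,1-(1-c)^2,0,0),\\ X_5&=(1,1,1,1,1,1,1-(1-c)^4,0),\\ x^{(2)}=X_6&=\big(1,1,1,1,1,1,1,(1-(1-c)^4)^2\big).\end{aligned}$$

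From then on, only the last component moves. The change of variable $x_8=(9+3x)/4$ turns its iteration into (12). By Proposition 1, for $-1\le\alpha\le307$ the limit is $\mu$ if $x_8^{(2)}<9/4$ and $\xi$ if $x_8^{(2)}>9/4$. Hence every member with

$$640^{1/4}-3<\alpha\le307,\qquad 640^{1/4}-3\approx2.03,$$

converges to the wrong root of the single system (13). Table 1 shows some values. All the members listed have the same four basins on the separable system.

Table 1: MCTC($\alpha$) on system (13), with $x^{(0)}=0$.

| $\alpha$ | $x_5^{(1)}$ | $x_8^{(2)}$ (rounded) | Limit | Reliable |
|---|---|---|---|---|
| $-1$ | $1/2$ | $0.8789$ | $\mu$ | yes |
| $0$ | $1/4$ | $0.4673$ | $\mu$ | yes |
| $1$ | $0$ | $0$ | $\mu$ | yes |
| $2$ | $-1/4$ | $2.078$ | $\mu$ | no |
| $3$ | $-1/2$ | $16.50$ | $\xi$ | no |
| $5$ | $-1$ | $225$ | $\xi$ | no |
| $200$ | $-199/4$ | $4.400\cdot10^{13}$ | $\xi$ | no |

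The member $\alpha=2$ solves (13), but it fails on the system constructed for it in Theorem 2.

## 5 Conclusions

Started at the origin, MCTC($\alpha$) finds the least solution of every positive polynomial system exactly when $-3\le\alpha\le1$. For these members the convergence is monotone, also at singular solutions, and the error after $k$ iterations never exceeds that of Newton's method. The members with $-1\le\alpha\le1$, including the choice $\alpha=0$ of [7], also converge on the separable test system from every point off the axes. For the wider class (2), no tests on positive systems of bounded dimension can certify reliability.

Two questions remain open. We have not determined the least dimension in which a given unreliable MCTC($\alpha$) fails. Also, our theorems do not decide reliability when all the weights satisfy (B) but an intermediate one violates (M). This case does not occur in the families of Corollary 1.
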